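# An exact criterion for the first-order bias of smooth functionals of exchangeable samples

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\xi_n$ be the empirical measure of $n$ exchangeable points with common law $\mu$ on a compact metric space. We give a necessary and sufficient condition for the bias $\mathbf EF(\xi_n)-F(\mu)$ to have its usual first-order form, in particular to be $o(1/n)$, for all infinitely differentiable functionals of a probability measure. The condition prescribes the second and fourth moments of linear statistics to order $1/n$. It also requires the law of $k$ points to be within $Ck^a/n$ of $\mu^{\otimes k}$ in total variation, for some $C$ and $a$. Under this condition $r\ge2$ derivatives suffice if $r>2a$, and on the unit interval this threshold is sharp. These results correct and extend a theorem of Golyandina and Nekrutkin, whose assumptions on pairs of points are shown to be insufficient. For stratification with shrinking strata, Latin hypercubes and a class of determinantal samples, two derivatives suffice.

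**Keywords and phrases:** Nonlinear functionals, empirical measures, exchangeability, stratification, limited independence.

---

## 1 Introduction

A two-point example shows where the difficulty lies. Let $\mu$ be uniform on $\{-1,1\}$ and let $n$ be even. With probability $1/n$, give all of $\zeta_1,\dots,\zeta_n$ the value of one fair coin. Otherwise, arrange $n/2$ plus signs and $n/2$ minus signs in random order. Then $\mathbf E\zeta_1\zeta_2=0$, so the points are pairwise independent. Nevertheless the plug-in estimate of $F(\mu)=(\int x\,d\mu)^4$ has bias $1/n$, whereas for independent points its bias is $O(n^{-2})$. Thus the law of a pair does not determine the leading term of the bias.

Let now $(D,\rho)$ be a compact metric space, $H$ the set of probability measures on it, and $\mu\in H$. By a *sample* we mean a sequence of exchangeable vectors $(\zeta_1^{(n)},\dots,\zeta_n^{(n)})$ whose coordinates have law $\mu$. Write $P_k^{(n)}$ for the law of $k$ coordinates and $\|\cdot\|$ for the total variation norm, and put

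$$\xi_n=\frac1n\sum_{i=1}^n\delta_{\zeta_i^{(n)}},\qquad m_n(F)=\mathbf EF(\xi_n)-F(\mu),\qquad V_k^{(n)}=\|P_k^{(n)}-\mu^{\otimes k}\|.$$

The bias $m_n(F)$ arises, for instance, when the initial distribution of a nonlinear evolution equation is replaced by particles. We ask when

$$m_n(F)=\frac1{2n}\int_{D^2}f_2(\mu;x,y)\,\Sigma(dx,dy)+o(1/n),\tag{1}$$

where $f_2$ is the kernel of the second derivative of $F$ and $\Sigma$ is a limiting covariance measure. Independent points give $\Sigma=\Sigma_0=\mu_\Delta-\mu^{\otimes2}$, where $\mu_\Delta$ is the law of $(\zeta_1,\zeta_1)$. Stratification aims at $\Sigma=0$.

Theorem 3.1 of Golyandina and Nekrutkin (2000) makes two assertions. The first is that (1) holds with $\Sigma=\Sigma_0$ for functionals with three derivatives, provided that

$$V_2^{(n)}=o(1/n).\tag{2}$$

The second is that (1) holds with $\Sigma=0$ for functionals with five derivatives, provided that $\nu_n\in\mathcal P(D^2)$ converges weakly to $\mu_\Delta$ and

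$$\Big\|P_2^{(n)}-\frac{n+1}n\mu^{\otimes2}+\frac1n\nu_n\Big\|=o(1/n).\tag{3}$$

The example above contradicts the first assertion. We shall see that under either (2) or (3) the bias of a cubic polynomial can tend to zero arbitrarily slowly. The gap is in their Lemma 3.1, where two points are exchanged with their counterparts in an independent copy of the sample. For dependent points this changes the joint law. So a further hypothesis is unavoidable, and our aim is to find it exactly.

Section 2 defines the classes $\mathbf C^r(H)$. Its main result is that every $F\in\mathbf C^r(H)$, $r\ge2$, is a series of polynomials whose kernel of degree $k$ is $O(k^{-1-r/2})$, with a constant independent of $D$.

Section 3 contains the main theorems. Theorem 3.1 says that (1) holds for all $F\in\mathbf C^\infty(H)$ if and only if two moment conditions hold for linear statistics and $V_k^{(n)}\le Ck^a/n$ for some $C$ and $a$. Given the moment conditions, (1) holds on $\mathbf C^r(H)$, $r\ge2$, as soon as

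$$\sup_n\ n\sum_{k=1}^nk^{-1-r/2}\,V_k^{(n)}<\infty.\tag{4}$$

Theorem 3.2 shows that on $[0,1]$ the weights in (4) are exact. In particular, the threshold $r>2a$ is sharp. Also, $k_n$-wise independence guarantees (1) on $\mathbf C^r(H)$ when $k_n$ is at least of order $n^{2/r}$, and no smaller order does so on $[0,1]$.

Section 4 treats samples in which revealing one point changes the conditional mean of $\xi_n$ by $O(1/n)$. If their covariances converge, two derivatives suffice. This proves the stratification result of Golyandina and Nekrutkin (their Corollary 4.1) with two derivatives in place of five. It also covers Latin hypercube and determinantal examples.

The closest later work concerns particular kinds of dependence. Chassagneux, Szpruch and Tse (2022) expand the bias to all orders for independent points and for McKean–Vlasov particles. Delarue and Tse (2021) obtain bounds uniform in time, and Ben Rached et al. (2024) study quasi-Monte Carlo particle systems. Central limit theorems for $F(\xi_n)$ are due to Jourdain and Tse (2021) for independent points, and to Flenghi and Jourdain (2022) for independent points with different laws and for Markov chains.

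On the side of marginals, Lacker (2023) proves the rate $k/n$ in total variation for mean-field diffusions. Arnese and Lacker (2026) use weak error estimates to obtain sharp marginal bounds for further dynamics. Hauray and Mischler (2014) compare general notions of chaos in Wasserstein distances. To our knowledge, neither a criterion for (1) valid for arbitrary exchangeable samples nor the exact relation between smoothness and dependence was known. Borrowed tools are credited where they are used.

---

## 2 Smooth functionals and polynomial series

We write $\langle h,\nu\rangle=\int h\,d\nu$ and give $H$ the weak topology, in which it is compact and metrizable. Constants $C_r$ depend only on $r$.

**Definition 2.1** A functional $F:H\to\mathbb R$ belongs to $\mathbf C^r(H)$ if there are continuous functions $f_j:H\times D^j\to\mathbb R$, $0\le j\le r$, such that $f_0=F$ and, for $j<r$,

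$$f_j(\nu';\mathbf x)-f_j(\nu;\mathbf x)=\int_0^1\big\langle f_{j+1}(\nu+t(\nu'-\nu);\mathbf x,\cdot),\,\nu'-\nu\big\rangle\,dt.$$

These are the usual linear functional derivatives. For measures $\eta_i$ of total mass zero put

$$\partial^jF(\nu;\eta_1,\dots,\eta_j)=\langle f_j(\nu;\cdot),\eta_1\otimes\dots\otimes\eta_j\rangle.$$

Fix $o\in D$ and replace $f_j(\nu;\mathbf x)$ by $\partial^jF(\nu;\delta_{x_1}-\delta_o,\dots,\delta_{x_j}-\delta_o)$. This multiplies its supremum by at most $2^j$. The normalized kernels are unique and symmetric, and we use them from now on. With $\|F\|_r=\max_{j\le r}\sup|f_j|$, the space $\mathbf C^r(H)$ is a Banach space closed under products. The intersection $\mathbf C^\infty(H)$ is a Fréchet space.

For $h\in\mathbf C(D^k)$, the *polynomial* $F_h(\nu)=\langle h,\nu^{\otimes k}\rangle$ satisfies

$$\|F_h\|_r\le(2k)^r\|h\|_\infty.\tag{5}$$

Golyandina and Nekrutkin consider functionals defined on all signed measures, with derivatives continuous along weakly convergent sequences. Restrictions of such functionals belong to our classes, and all polynomials belong to theirs.

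The first lemma is a standard consequence of Bernstein approximation.

**Lemma 2.1** *Polynomials in finitely many integrals $\langle\phi_1,\nu\rangle,\dots,\langle\phi_l,\nu\rangle$, $\phi_i\in\mathbf C(D)$, are dense in $\mathbf C^r(H)$.*

**Proof.** Let $X_1,X_2,\dots$ be independent with law $\nu$. The polynomial $B_NF(\nu)=\mathbf EF(N^{-1}\sum_{i\le N}\delta_{X_i})$ has normalized $j$-th kernel

$$\frac{N(N-1)\cdots(N-j+1)}{N^j}\ \mathbf E\int_{[0,1]^j}f_j(\pi_t;\mathbf x)\,dt,$$

where

$$N\pi_t=\sum_{i\le j}\big(t_i\delta_{x_i}+(1-t_i)\delta_o\big)+\sum_{j<i\le N}\delta_{X_i}.$$

For each $\phi\in\mathbf C(D)$ we have $\mathbf E\langle\phi,\pi_t-\nu\rangle^2=O(1/N)$ uniformly in $\nu,\mathbf x,t$. Since $f_j$ is uniformly continuous, $\|B_NF-F\|_r\to0$. Now apply the Stone–Weierstrass theorem to the kernel of $B_NF$ and use (5). ∎

We need two operators. The first is

$$LG(\nu)=\int_D\partial^2G(\nu;\delta_x-\nu,\delta_x-\nu)\,\nu(dx).$$

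By the Leibniz rule, $\|LG\|_s\le C_s\|G\|_{s+2}$. For the second, let $(w_1,\dots,w_k)$ be uniform on the simplex and independent of the $X_i$, and put

$$U_kG(\nu)=\mathbf EG\Big(\sum_{i=1}^kw_i\delta_{X_i}\Big).$$

This is a polynomial of degree $k$ with a continuous kernel bounded by $\|G\|_0$. The variance of $\sum w_i\phi(X_i)$ is $O(1/k)$, so $U_kG(\nu)\to G(\nu)$ for continuous $G$.

For finite $D$ the $U_k$ are the operators of Goodman and Sharma (1991). The next identity is known in approximation theory; for the interval see Parvanov and Popov (1994). We prove the form needed here.

**Lemma 2.2** *For $G\in\mathbf C^2(H)$ and $k\ge2$,*

$$U_{k-1}G-U_kG=\frac{U_kLG}{k(k-1)}.$$

**Proof.** At $\pi=\sum w_i\delta_{X_i}$ we have

$$LG(\pi)=\sum_{i<j}w_iw_j\,\partial^2G(\pi;\delta_{X_i}-\delta_{X_j},\delta_{X_i}-\delta_{X_j}).$$

All $\binom k2$ terms have the same mean, so consider the term $(1,2)$. Condition on the $X_i$ and on $w_3,\dots,w_k$. Then $u=w_1/(w_1+w_2)$ is uniform on $[0,1]$. If $g(u)$ denotes $G(\pi)$ as a function of $u$, the conditional mean of the term is

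$$\int_0^1u(1-u)g''(u)\,du=g(0)+g(1)-2\int_0^1g(u)\,du.$$

The last integral has mean $U_kG(\nu)$.

Each of $g(0)$ and $g(1)$ is the value of $G$ at a mixture of $k-1$ independent points with weights $v=(w_1+w_2,w_3,\dots,w_k)$. The density of $v$ with respect to the uniform law on the simplex is $(k-1)v_1$. By symmetry of the points, it may be replaced by $\sum v_i=1$. Hence $\mathbf Eg(0)=\mathbf Eg(1)=U_{k-1}G(\nu)$, and the identity follows. ∎

**Lemma 2.3** *Let $r\ge2$ and $F\in\mathbf C^r(H)$. There are $g_k\in\mathbf C(D^k)$ such that, for all $\nu\in H$,*

$$F(\nu)=\sum_{k\ge1}\langle g_k,\nu^{\otimes k}\rangle,\qquad\|g_k\|_\infty\le C_r\|F\|_r\,k^{-1-r/2}.\tag{6}$$

Related series for functions on an interval occur in the simulation of coins; see Holtz, Nazarov and Peres (2011). Bounds based on $\mathbf E\|\xi_k-\mu\|^r$, as in the bias reduction of Koltchinskii (2022), do not give (6), since this quantity need not tend to zero.

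**Proof.** Assume $\|F\|_r\le1$. Let $c_k\ge0$ be summable and put $t_k=\sum_{l\ge k}c_l$. Lemma 2.2 and summation by parts give, for $G\in\mathbf C^2(H)$ and $N\ge1$,

$$\sum_{k\ge N}c_kU_kG=t_NU_NG-\sum_{k>N}\frac{t_k}{k(k-1)}U_kLG.\tag{7}$$

Lemma 2.2 also gives

$$F=U_1F-\sum_{k\ge2}\frac{U_kLF}{k(k-1)}.$$

Let $m=\lfloor r/2\rfloor$ and apply (7) to this series $m-1$ times. Each application gains a factor $O(1/k)$ in the coefficients. We obtain

$$F=\sum_{i<m}b_iU_{i+1}L^iF+(-1)^m\sum_{k\ge1}c_kU_kG,\qquad G=L^mF,$$

with $|b_i|\le C_r$ and $0\le c_k\le C_rk^{-1-m}$. For even $r$ this is (6).

Let $r=2m+1$. Then $G=L\Phi$, where $\Phi=L^{m-1}F$ and $\|\Phi\|_3\le C_r$. For $0<\tau\le1$ define

$$G^\tau(\nu)=\frac1\tau\int_D\partial^1\Phi\big(\nu+\tau(\delta_x-\nu);\delta_x-\nu\big)\,\nu(dx).$$

The Leibniz rule gives $\|G^\tau\|_2\le C_r/\tau$. The integral over $D$ vanishes at $\tau=0$, and therefore

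$$G^\tau(\nu)=\int_0^1\!\!\int_D\partial^2\Phi\big(\nu+t\tau(\delta_x-\nu);\delta_x-\nu,\delta_x-\nu\big)\,\nu(dx)\,dt.$$

Thus $\|G^\tau-G\|_0\le C_r\tau$.

For $i\ge0$ let $G_i=G^\tau$ with $\tau=2^{-i/2}$. Put $G_{-1}=0$ and $j(k)=\lfloor\log_2k\rfloor$. Write $G_{j(k)}=\sum_{i\le j(k)}(G_i-G_{i-1})$ and apply (7) to each difference with $N=2^i$. All sums converge absolutely, and

$$\sum_kc_kU_kG=\sum_kc_kU_k(G-G_{j(k)})+\sum_{i\ge0}t_{2^i}U_{2^i}(G_i-G_{i-1})-\sum_{k\ge2}\frac{t_k}{k(k-1)}U_kLG_{j(k-1)}.$$

In the first and third sums the kernel of degree $k$ is bounded by $C_rk^{-m-3/2}=C_rk^{-1-r/2}$. In the second, the kernel of degree $k=2^i$ is bounded by $C_rk^{-r/2}$. Split that term into $k$ equal parts. By adding dummy variables, regard them as polynomials of degrees $k,\dots,2k-1$. This gives (6). ∎

---

## 3 General results

The first lemma compares any two exchangeable laws. Their one-point marginals need not agree.

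**Lemma 3.1** *Let $P,Q$ be exchangeable laws on $D^n$ with marginals $P_k,Q_k$. For $r\ge2$ and $F\in\mathbf C^r(H)$,*

$$|\mathbf E_PF(\xi_n)-\mathbf E_QF(\xi_n)|\le C_r\|F\|_r\Big(\sum_{k=1}^nk^{-1-r/2}\|P_k-Q_k\|+n^{-r/2}\Big).$$

**Proof.** The measure $\mathbf E\xi_n^{\otimes k}$ is the law of $(\zeta_{J_1},\dots,\zeta_{J_k})$, where the indices $J_i$ are uniform and independent of each other and of the points. Given the indices, this vector is a function of at most $k$ distinct coordinates. Hence

$$\|\mathbf E_P\xi_n^{\otimes k}-\mathbf E_Q\xi_n^{\otimes k}\|\le\|P_k-Q_k\|,\qquad k\le n.$$

For $k>n$ the left side is at most $2$. Now integrate (6) term by term. ∎

The next lemma uses the martingale interpolation employed by Jourdain and Tse (2021). An $H$-valued sequence is called a martingale if its integrals against continuous functions are martingales.

**Lemma 3.2** *Let $\mu=M_0,M_1,\dots,M_n=\xi_n$ be an $H$-valued martingale whose increments $\Delta_i=M_i-M_{i-1}$ satisfy $\|\Delta_i\|\le b/n$. Then, for $F\in\mathbf C^2(H)$ and $\phi\in\mathbf C(D)$,*

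$$|m_n(F)|\le\frac{b^2\|F\|_2}{2n},\qquad\mathbf E\langle\phi,\xi_n-\mu\rangle^4\le\frac{Cb^4\|\phi\|_\infty^4}{n^2}.$$

*Such a martingale exists, with $b=2$, if $\xi_n$ is the empirical measure of independent points $\widehat\zeta_i$ whose laws $\mu_i$ have average $\mu$.*

**Proof.** Apply Taylor's formula to $F(M_i)-F(M_{i-1})$. The linear term has mean zero, so

$$m_n(F)=\sum_{i=1}^n\mathbf E\int_0^1(1-t)\,\partial^2F(M_{i-1}+t\Delta_i;\Delta_i,\Delta_i)\,dt.\tag{8}$$

This gives the first bound. The second follows from Azuma's inequality. For independent points take $\Delta_i=(\delta_{\widehat\zeta_i}-\mu_i)/n$. ∎

From now on $\Sigma$ is a finite symmetric signed measure on $D^2$ with zero marginals. The integral in (1) is then independent of the normalization of $f_2$. Our moment conditions are that, for every $\phi\in\mathbf C(D)$,

$$n\,\mathbf E\langle\phi,\xi_n-\mu\rangle^2\to\langle\phi\otimes\phi,\Sigma\rangle,\qquad n\,\mathbf E\langle\phi,\xi_n-\mu\rangle^4\to0.\tag{9}$$

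If $\Sigma=0$, the second condition follows from the first. The first concerns only pairs, because

$$\Sigma_n:=n\,\mathbf E(\xi_n-\mu)^{\otimes2}=\mu_\Delta-\mu^{\otimes2}+(n-1)\big(P_2^{(n)}-\mu^{\otimes2}\big).\tag{10}$$

In particular, (2) implies it with $\Sigma=\Sigma_0$, and (3) implies it with $\Sigma=0$.

**Lemma 3.3** *Let $r\ge2$. Suppose that (9) holds and that $n|m_n(F)|\le C\|F\|_r$ for all $n$ and all $F\in\mathbf C^r(H)$. Then (1) holds on $\mathbf C^r(H)$.*

**Proof.** The linear functionals $nm_n$ are uniformly bounded, and $F\mapsto\frac12\langle f_2(\mu;\cdot),\Sigma\rangle$ is bounded. By Lemma 2.1 it suffices to check (1) for monomials in the variables $\langle\phi_i,\nu-\mu\rangle$.

In degrees $0$ and $1$ the bias and $f_2$ vanish. Degree $2$ follows from (9) by polarization. In higher degrees $f_2(\mu;\cdot)=0$. With $Z_i=\langle\phi_i,\xi_n-\mu\rangle$, the value of the monomial at $\xi_n$ is bounded by a constant times $\sum_i|Z_i|^3$. Finally,

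$$n\mathbf E|Z_i|^3\le(n\mathbf EZ_i^2)^{1/2}(n\mathbf EZ_i^4)^{1/2}\to0.\qquad∎$$

**Theorem 3.1** *Consider any sample on a compact metric space.*

1. *If (9) holds and (4) holds for an integer $r\ge2$, then (1) holds for every $F\in\mathbf C^r(H)$.*

2. *The expansion (1) holds for every $F\in\mathbf C^\infty(H)$ if and only if (9) holds and there are $C,a\ge0$ such that*

$$V_k^{(n)}\le Ck^a/n,\qquad1\le k\le n.\tag{11}$$

*In that case (1) holds on $\mathbf C^r(H)$ for every integer $r\ge2$ with $r>2a$.*

**Proof.** 1. Apply Lemma 3.1 with $Q=\mu^{\otimes n}$, and bound the bias under $Q$ by Lemma 3.2. By (4) we get $n|m_n(F)|\le C\|F\|_r$. Lemma 3.3 now gives (1).

2. If $r>2a$, then (11) implies (4). This proves sufficiency and the last statement.

Conversely, let (1) hold on $\mathbf C^\infty(H)$. The functionals $\langle\phi,\nu-\mu\rangle^2$ and $\langle\phi,\nu-\mu\rangle^4$ give (9). The continuous linear functionals $nm_n$ are pointwise bounded on the Fréchet space $\mathbf C^\infty(H)$. By the Banach–Steinhaus theorem there are $s\ge2$ and $C$ such that $n|m_n(F)|\le C\|F\|_s$ for all $n$ and $F$. Take $F=F_h$, use (5), and pass to the supremum over $\|h\|_\infty\le1$. This yields

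$$\|\mathbf E\xi_n^{\otimes k}-\mu^{\otimes k}\|\le C(2k)^s/n.$$

The indices $J_1,\dots,J_k$ from the proof of Lemma 3.1 fail to be distinct with probability at most $k(k-1)/(2n)$. Hence

$$\|\mathbf E\xi_n^{\otimes k}-P_k^{(n)}\|\le k(k-1)/n.\tag{12}$$

The last two inequalities give (11) with $a=s$. ∎

The mean-square error $s_n^2(F)=\mathbf E(F(\xi_n)-F(\mu))^2$ is obtained at once.

**Corollary 3.1** *If (1) holds on $\mathbf C^r(H)$, $r\ge2$, then for every $F$ in this class*

$$s_n^2(F)=\frac1n\int_{D^2}f_1(\mu;x)f_1(\mu;y)\,\Sigma(dx,dy)+o(1/n).$$

**Proof.** Apply (1) to $(F-F(\mu))^2$. Its second kernel at $\mu$ is $2f_1(\mu;x)f_1(\mu;y)$. ∎

We turn to sharpness. Let $D=[0,1]$ and let $\mu$ be the Lebesgue measure. Let $Q^{(n)}$ be one of the following two samples.

- The *independent* sample $\mu^{\otimes n}$, for which we put $\Sigma=\Sigma_0$.
- The *stratified* sample, for which we put $\Sigma=0$. It is a random permutation of independent points with laws $\mu_i$ uniform on $[(i-1)/n,i/n]$.

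In the second case $Q_k^{(n)}$ is $\mu^{\otimes k}$ conditioned on the strata being distinct. Therefore $\|Q_k^{(n)}-\mu^{\otimes k}\|\le k^2/n$, and (3) holds with $\nu_n=n^{-1}\sum\mu_i^{\otimes2}$. By (10) and Lemma 3.2, both samples satisfy (9).

**Theorem 3.2** *Let $Q^{(n)}$ be either of these samples.*

1. *Let $r\ge2$ and $0\le\varepsilon_1^{(n)}\le\dots\le\varepsilon_n^{(n)}\le2$, with $\varepsilon_k^{(n)}=0$ for $k\le4$. Consider all samples such that $\|P_k^{(n)}-Q_k^{(n)}\|\le\varepsilon_k^{(n)}$ for $k\le n$. If*

$$\sup_n\ n\sum_{k=1}^nk^{-1-r/2}\varepsilon_k^{(n)}<\infty,\tag{13}$$

*then each of them satisfies (1) on $\mathbf C^r(H)$. If (13) fails, then $nm_n(F)$ is unbounded for one of these samples and some $F\in\mathbf C^r(H)$.*

2. *There is a sample with $P_2^{(n)}=Q_2^{(n)}$ and the following property. For every positive sequence $\gamma_n\to0$ there is $h\in\mathbf C(D^3)$ such that $m_n(F_h)/\gamma_n$ is unbounded.*

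The second part contradicts both assertions of Golyandina and Nekrutkin. Since $s_n^2\ge m_n^2$, it also contradicts their conclusions on the mean-square error. The construction uses the $k$-wise independence of values of a random polynomial (Joffe, 1974) and the distance property of Reed–Solomon codes.

**Proof.** The moments in (9) depend only on the law of four points. So the positive statement follows from Lemmas 3.1–3.3, as in Theorem 3.1. For the counterexamples we keep $Q^{(n)}$ when $n<80$, and now fix $n\ge80$.

*The samples.* Let $M=n^3$ and choose a prime $q>M$. Divide $[0,1]$ into $M$ equal intervals, numbered by $x$, and each interval into $q$ equal cells, numbered by $y$. Regard $x$ and $y$ as elements of the field $\mathbb F_q$.

Describe $\zeta_i$ by its interval $X_i$, its cell $Y_i$, and its relative position $T_i\in[0,1]$ in the cell. Each stratum is a union of intervals. Hence, under $Q^{(n)}$ and given $X_1,\dots,X_n$, all the $Y_i$ and $T_i$ are independent and uniform. The event $\mathcal A$ that the $X_i$ are distinct has probability at least $1-1/(2n)$.

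For $2\le k\le n$ define a law $R^{[k]}$ as follows. Draw the points from $Q^{(n)}$, and independently choose a uniform monic polynomial $p$ of degree $k$ over $\mathbb F_q$. On $\mathcal A$, replace every $Y_i$ by $p(X_i)$. The resulting law is exchangeable. The values of $p$ at $k$ distinct points are independent and uniform, so $R^{[k]}$ and $Q^{(n)}$ have the same marginals up to order $k$.

*Proof of part 2.* Take $P^{(n)}=R^{[2]}$. Consider the event that three given points have distinct intervals and that their labels $(X_i,Y_i)$ lie on the graph of a monic quadratic. Its probability is at least $1-1/(2n)$ under $P_3^{(n)}$ and at most $1/q$ under $\mu^{\otimes3}$. By (12), $\|\mathbf E\xi_n^{\otimes3}-\mu^{\otimes3}\|\to2$. The functionals $h\mapsto m_n(F_h)/\gamma_n$ on $\mathbf C(D^3)$ thus have unbounded norms, and the Banach–Steinhaus theorem applies.

*The mixture for part 1.* We omit the index $n$ from $\varepsilon_k^{(n)}$. Put $K=\lfloor n/20\rfloor$ and $\theta_k=(\varepsilon_{k+1}-\varepsilon_k)/2$, and set

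$$P^{(n)}=\sum_{k=4}^K\theta_kR^{[k]}+\Big(1-\sum_{k=4}^K\theta_k\Big)Q^{(n)}.$$

The weights are nonnegative, since $\sum_{k=4}^K\theta_k=\varepsilon_{K+1}/2\le1$. Only the terms with $k<l$ alter the marginal of order $l$. Hence $\|P_l^{(n)}-Q_l^{(n)}\|\le\varepsilon_l$.

*The functional.* Choose continuous functions $0\le\psi_{xy}\le1$ that vanish outside the interior of the cell $(x,y)$ and equal $1$ at relative positions in $[n^{-2},1-n^{-2}]$. Put $z(\nu)=(\langle\psi_{xy},\nu\rangle)_{x,y}$. This vector has nonnegative entries with sum at most $1$. Write $|z|$ for its Euclidean norm, $z(\Gamma)$ for the sum of its entries over a set $\Gamma$ of cells, and $\Gamma_p$ for the graph $\{(x,p(x)):0\le x<M\}$.

Fix smooth functions $\alpha,\beta:\mathbb R\to[0,1]$. Let $\alpha=1$ on $(-\infty,1/20]$ and $\alpha=0$ on $[1/10,\infty)$. Let $\beta=0$ on $(-\infty,2/3]$ and $\beta=1$ on $[1,\infty)$. Define

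$$F_n(\nu)=\sum_{k=4}^K\ \sum_{p\text{ monic},\ \deg p=k}k^{-r/2}\,\alpha\big(k|z|^2\big)\,\beta\big(z(\Gamma_p)\big),\qquad z=z(\nu).$$

We claim that $\|F_n\|_r\le C_r$. The derivatives of $u\mapsto\alpha(|u|^2)$ have operator norms bounded independently of the dimension. So in directions of $\ell_1$-norm at most one, the $j$-th derivative of $\alpha(k|z|^2)$ is bounded by $C_jk^{j/2}$. That of $\beta(z(\Gamma_p))$ is bounded by $C_j$. Each summand therefore has norm at most $C_r$.

A summand vanishes, with all its derivatives, unless $k|z|^2\le1/10$ and $z(\Gamma_p)\ge2/3$. Suppose that these conditions hold at the same $\nu$ for two distinct polynomials $p,p'$, and let $k$ be the larger degree. Then $z(\Gamma_p\cap\Gamma_{p'})\ge1/3$, while the intersection contains at most $k$ cells. The Cauchy–Schwarz inequality gives $1/9\le k|z|^2\le1/10$, which is impossible. Thus at most one summand contributes at each $\nu$, and the claim follows.

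*The bias.* We have $F_n\ge0$. Also $F_n(\mu)=0$, because $z(\mu)(\Gamma_p)\le1/q$. With probability at least $1/2$, the event $\mathcal A$ occurs and all $T_i$ lie in $[n^{-2},1-n^{-2}]$. On this event, under $R^{[k]}$, the vector $z=z(\xi_n)$ satisfies $|z|^2=1/n$ and $z(\Gamma_p)=1$. Hence $F_n(\xi_n)=k^{-r/2}$ there, and

$$m_n(F_n)\ge\frac12\sum_{k=4}^K\theta_kk^{-r/2}.$$

On the other hand, $\sum_{l>k}l^{-1-r/2}\le k^{-r/2}$. Separating the terms with $l\le K+1$, we get

$$\sum_{l=1}^nl^{-1-r/2}\varepsilon_l\le2\sum_{k=4}^K\theta_kk^{-r/2}+2\sum_{l>K+1}l^{-2}\le4m_n(F_n)+\frac{40}n.$$

If (13) fails, the functionals $nm_n$ therefore have unbounded norms on $\mathbf C^r(H)$. The Banach–Steinhaus theorem provides the required $F$. ∎

**Corollary 3.2** *Let $r\ge2$ be an integer.*

1. *If $r\le2a$, some sample on $[0,1]$ satisfies (9) and (11) but violates (1) on $\mathbf C^r(H)$. It can be chosen four-wise independent. If $a\ge2$, it can instead be chosen to satisfy (3), with $\Sigma=0$.*

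2. *If $k_n\ge cn^{2/r}$ with $c>0$, every $k_n$-wise independent sample satisfies (1) on $\mathbf C^r(H)$ with $\Sigma=\Sigma_0$. If $4\le k_n=o(n^{2/r})$, some $k_n$-wise independent sample on $[0,1]$ does not.*

**Proof.** 1. In Theorem 3.2 take $\varepsilon_k^{(n)}=\min(2,k^a/n)$ for $k\ge5$. The expression in (13) dominates the sum of $1/k$ over $5\le k\le n^{1/a}$, which is unbounded.

2. For the first statement, (9) holds because $k_n\ge4$ for large $n$. Condition (4) holds because $\sum_{k>k_n}k^{-1-r/2}\le k_n^{-r/2}$. For the second, apply Theorem 3.2 to the independent sample, with $\varepsilon_k^{(n)}=0$ for $k\le k_n$ and $\varepsilon_k^{(n)}=2$ otherwise. ∎

Thus, among samples satisfying (3) and the bound $V_k^{(n)}\le Ck^2/n$ typical of stratification, five derivatives guarantee the error $o(1/n)$ and four do not.

---

## 4 Stratification and related samples

### 4.1 A general scheme

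The threshold of Theorem 3.2 concerns the worst sample with given marginal bounds. Samples that can be revealed in small steps need less smoothness.

**Theorem 4.1** *Suppose that the martingale of Lemma 3.2 exists for every $n$, with $b$ independent of $n$, and that the first condition in (9) holds. Then (1) and the formula of Corollary 3.1 hold for every $F\in\mathbf C^2(H)$.*

**Proof.** Lemma 3.2 gives the second condition in (9) and the uniform bound needed in Lemma 3.3, with $r=2$. ∎

Now let $\mu=n^{-1}\sum_i\mu_i^{(n)}$ with $\mu_i^{(n)}\in H$. Let $\xi_n$ be the empirical measure of independent points with laws $\mu_i^{(n)}$. A random permutation makes these points a sample without changing $\xi_n$.

**Corollary 4.1** *In this scheme, $m_n(F)=o(1/n)$ for all $F\in\mathbf C^2(H)$ if and only if*

$$\frac1n\sum_{i=1}^n\int_{D^2}\rho(x,y)\,\mu_i^{(n)}(dx)\,\mu_i^{(n)}(dy)\to0.\tag{14}$$

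*In that case also $s_n^2(F)=o(1/n)$ for all $F\in\mathbf C^2(H)$.*

**Proof.** Here $\Sigma_n=\mu_\Delta-\nu_n$, where $\nu_n=n^{-1}\sum_i(\mu_i^{(n)})^{\otimes2}$ is a probability measure with marginals $\mu$. Condition (14) says that $\langle\rho,\nu_n\rangle\to0$. By uniform continuity of test functions, this is equivalent to weak convergence of $\nu_n$ to $\mu_\Delta$. Theorem 4.1 gives sufficiency. For necessity use the quadratic functional $F(\nu)=\langle\rho,(\nu-\mu)^{\otimes2}\rangle$, for which $nm_n(F)=-\langle\rho,\nu_n\rangle$. ∎

Condition (14) holds if the diameters of all but $o(n)$ strata tend to zero uniformly. This is the assumption made by Golyandina and Nekrutkin.

### 4.2 Examples

**Example 1. Equal intervals.** Consider the stratified sample on $[0,1]$ and $F\in\mathbf C^2(H)$. Suppose that $f_2(\nu;x,y)$ has a continuous mixed derivative in $x,y$, bounded by $\Lambda$ uniformly in $\nu$. The measure $\Delta_i$ has mass zero and is carried by an interval of length $1/n$. Its distribution function is bounded by $1/n$. Integration by parts in both variables bounds the second derivative in (8) by $\Lambda n^{-4}$. Hence

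$$|m_n(F)|\le\frac{\Lambda}{2n^3}.$$

**Example 2. Latin hypercubes.** Let $\mu$ be uniform on $[0,1]^d$. Take $n$ points whose $l$-th coordinates form a stratified sample, independently for $l=1,\dots,d$.

Given the first $i<n$ points, each remaining point has law $\lambda_i$, the product of the uniform laws on the unused intervals. Removing one interval in each coordinate gives $\|\lambda_i-\lambda_{i-1}\|\le2d/(n-i+1)$. The martingale $M_i=\mathbf E(\xi_n\mid\zeta_1,\dots,\zeta_i)$ has increments

$$n\Delta_i=\delta_{\zeta_i}-\lambda_{i-1}+(n-i)(\lambda_i-\lambda_{i-1}),$$

where the last term is absent for $i=n$. So we may take $b=2+2d$.

Let $A_l$ be the set of pairs whose $l$-th coordinates lie in the same interval. The density of $P_2^{(n)}$ is

$$\Big(\frac n{n-1}\Big)^d\prod_{l=1}^d(1-\mathbf 1_{A_l})=1+\frac dn-\sum_{l=1}^d\mathbf 1_{A_l}+O(n^{-2}),$$

with the remainder taken in $L^1$. Let $\kappa_l$ be the law of two uniform points that share their $l$-th coordinate and are otherwise independent. By (10) and Theorem 4.1, (1) holds for every $F\in\mathbf C^2(H)$ with

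$$\Sigma=\mu_\Delta+(d-1)\mu^{\otimes2}-\sum_{l=1}^d\kappa_l.$$

For linear $F$, Corollary 3.1 reduces to the variance formula of Stein (1987).

**Example 3. Determinantal points.** Let $\mu$ be the Haar measure on the torus $\mathbb T^d$. Choose $n$-element sets $S_n\subset\mathbb Z^d$ such that $|S_n\cap(S_n+u)|/n\to1$ for each $u\in\mathbb Z^d$. Put

$$K(x,y)=\sum_{u\in S_n}e^{2\pi\mathrm i\,u\cdot(x-y)},$$

and let the sample have density $\det[K(x_i,x_j)]/n!$. For linear functionals, determinantal sampling is studied by Bardenet and Hardy (2020) and, with such Fourier kernels, by Coeurjolly, Mazoyer and Amblard (2020).

We use the sequential description of Hough, Krishnapur, Peres and Virág (2006). Let $K_i$ be the kernel of the orthogonal projection onto the trigonometric polynomials with spectrum in $S_n$ that vanish at $\zeta_1,\dots,\zeta_i$. Its rank is almost surely $n-i$. Given these $i$ points, each remaining point has density $K_i(x,x)/(n-i)$.

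The difference $K_{i-1}-K_i$ is a projection of rank one. Hence the martingale of conditional means has increments $n\Delta_i=\delta_{\zeta_i}-|e_i|^2\mu$ with $\|e_i\|_{L^2(\mu)}=1$, and we may take $b=2$. A related bounded-increment argument appears in Pemantle and Peres (2014).

The pair density is $(n^2-|K|^2)/(n(n-1))$, so (10) gives

$$\Sigma_n=\mu_\Delta-n^{-1}|K|^2\mu^{\otimes2}.$$

As a function of $x-y$, the quantity $n^{-1}|K|^2$ is a probability density. Its Fourier coefficients $|S_n\cap(S_n+u)|/n$ tend to $1$. Thus $\Sigma_n\to0$ weakly. By Theorem 4.1, both $m_n(F)$ and $s_n^2(F)$ are $o(1/n)$ for every $F\in\mathbf C^2(H)$, although no strata are used.
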